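# Nudging as Diffusion: A Short Proof of the Error Decay Theorem for Multiscale Nudging

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Nudging corrects a mean-field particle forecast using smoothed density observations. Lyu, Yu and Schaeffer proved that its $L^2$ error on the torus decays exponentially to a floor set by the model bias. They assume exact observations, nondegenerate diffusion, a bounded and $L^2$-Lipschitz model drift, density bounds, an observability condition at the kernel scale, and sufficiently fine resolution and strong feedback. We give a shorter proof of this theorem with the same constants. The feedback is placed inside the diffusion operator, and all other terms form one remainder flux, which is bounded using the gradient of the error alone. The resulting inequality has no free parameter. Under the same assumptions on the observations, drift, densities and observability, it also gives decay without diffusion, provided an explicit net diffusivity is positive.

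**Keywords:** data assimilation · mean-field dynamics · nudging · energy estimates

## 1 Introduction

A large system of weakly interacting particles is described by a nonlinear Fokker–Planck equation for its density [1, 2]. When the drift or the initial state is known only approximately, a forecast must be corrected with data. Nudging does this by adding a feedback term to the model, and its convergence is usually proved by an energy estimate, as in the work of Azouani, Olson and Titi [3].

Lyu, Yu and Schaeffer [4] developed a form of nudging for particle forecasts observed only through a smoothed density. The particles move along the negative Wasserstein gradient [5] of a quadratic misfit. The main result of [4], Theorem 3.5, bounds the $L^2$ error by a decaying exponential plus a bias term. Its proof estimates the diffusion, advection and nudging integrals separately. It carries two norms of the error, applies Young's inequality with a parameter that is later tuned to the diffusion, and invokes the Poincaré inequality at the end. We know of no other proof. The sequel [6] addresses different questions, concerning moment observations of kinetic equations.

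A related viewpoint comes from swarm control. Eren and Açıkmeşe [7] designed a density feedback that turns the error equation into a heat equation. Zheng, Han and Lin [8, Theorem 4] treated kernel estimation errors as a perturbation of such an equation and absorbed the perturbation with the Poincaré inequality. Their results concern a fixed target density and a different feedback law, and do not contain the theorem of [4]. We borrow their viewpoint.

In this paper, we write the error equation of [4] as a heat equation with diffusion matrix $A+\lambda\nu_t\,\mathrm{Id}$ and one remainder flux. Here $A$ is the physical diffusion, $\lambda$ the nudging strength, and $\nu_t$ the forecast density. Applying the Poincaré inequality at the outset leaves a single unknown, the norm of the error gradient. One integration by parts then bounds the derivative of the error energy by a quadratic polynomial in that unknown, and the theorem follows by comparing coefficients.

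The argument remains an energy estimate, and it keeps the splitting of the flux used in [4]. The gain is a shorter route, which also loses less. Under Assumption 1 below and positivity of a net diffusivity, the same polynomial gives a smaller floor and allows $A=0$ (Proposition 3.3).

## 2 Method

We recall the scheme of [4] on the unit torus $\Omega=\mathbb R^d/\mathbb Z^d$. Write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and let $C_P$ be the Poincaré constant, so that $\|v\|^2\le C_P\|\nabla v\|^2$ for $v\in H^1(\Omega)$ with zero mean. Let $A=\frac12\Sigma\Sigma^\top$ be a constant matrix with smallest eigenvalue $\kappa\ge0$. The drifts are Lipschitz in space, and we abbreviate $\mathbf b(\cdot,\rho)$ to $\mathbf b(\rho)$.

The reference density solves

$$
\partial_t\mu_t=\nabla\cdot\big[A\nabla\mu_t-\mu_t\,\mathbf b_{\rm true}(\mu_t)\big]. \tag{1}
$$

It is observed exactly through an even, integrable kernel of bandwidth $h$, so that $\mu_t^{\rm obs}=K_h*\mu_t$. For a nudging strength $\lambda\ge0$, a forecast particle with law $\nu_t$ follows

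$$
d\mathbf Z_t=\Big[\mathbf b_{\rm model}(\nu_t)-\lambda\nabla K_h*\big(K_h*\nu_t-\mu_t^{\rm obs}\big)\Big](\mathbf Z_t)\,dt+\Sigma\,d\mathbf W_t .
$$

With $\widetilde K_h:=K_h*K_h$, the corresponding Fokker–Planck equation is

$$
\partial_t\nu_t=\nabla\cdot\big[A\nabla\nu_t-\nu_t\,\mathbf b_{\rm model}(\nu_t)+\lambda\nu_t\nabla\widetilde K_h*(\nu_t-\mu_t)\big]. \tag{2}
$$

Throughout, $\mu_t$ and $\nu_t$ are probability densities that solve (1) and (2) classically on $I=[0,T]$ or $I=[0,\infty)$. We set

$$
e_t:=\nu_t-\mu_t,\qquad V(t):=\tfrac12\|e_t\|^2,\qquad \Delta:=\sup_{t\in I}\|\mathbf b_{\rm model}(\mu_t)-\mathbf b_{\rm true}(\mu_t)\|_{L^\infty}.
$$

## 3 Theoretical Analysis

We first list the hypotheses, then state and prove the decay theorem. The proof uses no lemma from [4]. Afterwards we compare the two arguments and record a sharper bound.

**Assumption 1.** The following hold for all $t\in I$ and all probability densities $\rho,\rho'\in L^2(\Omega)$.

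- **(C1)** $\|\mathbf b_{\rm model}(\rho)\|_{L^\infty}\le B_{\rm model}$ and $\|\mathbf b_{\rm model}(\rho)-\mathbf b_{\rm model}(\rho')\|\le L_\mu\|\rho-\rho'\|$.
- **(C2)** $\mu_t\le\bar\rho$ and $0<\underline\nu\le\nu_t\le\bar\rho$.
- **(C3)** $\|\nabla(e_t-\widetilde K_h*e_t)\|\le\delta\,\|\nabla e_t\|$, where $\delta=\delta(h)\ge 0$.

Put $C_{\rm adv}:=B_{\rm model}+\bar\rho L_\mu$.

**Theorem 3.1** ($L^2$-error decay; Lyu, Yu and Schaeffer [4, Theorem 3.5]). *Let Assumption 1 hold, with $\kappa>0$ and $\lambda\ge0$. Suppose that*

$$
\delta\le\frac{\underline\nu}{2\bar\rho},\qquad 
\lambda>\frac1{\underline\nu}\Big(\frac{2C_{\rm adv}^2C_P}{\kappa}-\kappa\Big). \tag{3}
$$

*The second condition says that*

$$
\alpha:=\frac{\kappa+\lambda\underline\nu}{C_P}-\frac{2C_{\rm adv}^2}{\kappa}
$$

*is positive. Then, for every $t\in I$,*

$$
V(t)\le\exp(-\alpha t)\,V(0)+\frac{\bar\rho^2}{\alpha\kappa}\Delta^2. \tag{4}
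$$

*If $I=[0,\infty)$, it follows that $\limsup_{t\to\infty}\|e_t\|^2\le 2\bar\rho^2\Delta^2/(\alpha\kappa)$.*

*Proof.* Omit the time index, and put $X:=\|\nabla e\|$ and $c:=C_{\rm adv}\sqrt{C_P}$. Since $e$ has zero mean, $\|e\|\le\sqrt{C_P}\,X$. The difference of (2) and (1) is

$$
\begin{aligned}
\partial_te&=\nabla\cdot\big[(A+\lambda\nu\,\mathrm{Id})\nabla e-F\big],\\
F&:=\lambda\nu\nabla(e-\widetilde K_h*e)+e\,\mathbf b_{\rm model}(\nu)
+\mu\big[\mathbf b_{\rm model}(\nu)-\mathbf b_{\rm model}(\mu)\big]
+\mu\big[\mathbf b_{\rm model}(\mu)-\mathbf b_{\rm true}(\mu)\big].
\end{aligned} \tag{5}
$$

By Assumption 1, the four terms of $F$ have norms at most $\lambda\bar\rho\delta X$, $B_{\rm model}\|e\|$, $\bar\rho L_\mu\|e\|$ and $\bar\rho\Delta$. Hence $\|F\|\le(\lambda\bar\rho\delta+c)X+\bar\rho\Delta$. Multiplying (5) by $e$ and integrating by parts, we get

$$
V'\le-(\kappa+\lambda\underline\nu)X^2+\|F\|X\le\bar\rho\Delta X-gX^2,
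\qquad g:=\kappa+\lambda(\underline\nu-\bar\rho\delta)-c. \tag{6}
$$

By (3), $g\ge\kappa+\frac12\lambda\underline\nu-c$, whereas $\frac12\alpha C_P=\frac12\kappa+\frac12\lambda\underline\nu-c^2/\kappa$. Therefore

$$
g-\frac{\alpha C_P}2\ \ge\ \frac\kappa4+\frac1\kappa\Big(c-\frac\kappa2\Big)^2\ \ge\ \frac\kappa4. \tag{7}
$$

Since $\alpha V\le\frac12\alpha C_PX^2$, we conclude that $V'+\alpha V\le\bar\rho\Delta X-\frac\kappa4X^2\le\bar\rho^2\Delta^2/\kappa$. Multiplying by $\exp(\alpha t)$ and integrating gives (4). ∎

The constant $g$ is a net diffusivity. The physical diffusion contributes $\kappa$, the feedback contributes $\lambda(\underline\nu-\bar\rho\delta)$, and advection removes at most $c$.

**Remark 3.2** (Relation to the original statement and proof). The conditions (3), the rate and the floor are those of [4]. Its further hypotheses are not needed here: a divergence bound, Wasserstein continuity of the drifts, and $\delta(h)\to0$. The sign $\lambda\ge0$ is implicit there. In [4], (C2) and $\Delta$ refer to $[0,T]$, although (4) is asserted for all $t\ge0$. That proof uses both up to time $t$, so we read the all-time assertion as the case $I=[0,\infty)$.

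Here the whole analysis of the equation is contained in (6). It takes one application of the Cauchy–Schwarz inequality, with no Young inequality and no parameter to choose. The two completed squares after (6) play the role of the Young inequalities in [4], but they serve only to recover the particular constants in (4).

Inequality (6) uses neither (3) nor $\kappa>0$. Integrating it directly gives the following bound.

**Proposition 3.3** (Decay with possibly degenerate diffusion). *Let Assumption 1 hold, with $\kappa\ge0$ and $\lambda\ge0$, and suppose that the constant $g$ in (6) is positive. Put $R:=\sqrt{C_P}\,\bar\rho\Delta/g$. Then, for every $t\in I$,*

$$
\|e_t\|\le R+\exp(-gt/C_P)\,\max\{\|e_0\|-R,\,0\}.
$$

Appendix A contains the proof. Under the hypotheses of Theorem 3.1, (7) gives $2g/C_P>\alpha$. By the arithmetic–geometric mean inequality, it also gives $g^2\ge\alpha\kappa C_P/2$, that is, $R^2\le2\bar\rho^2\Delta^2/(\alpha\kappa)$. Thus the rate and the floor are at least as good as in (4). If $\bar\rho\delta<\underline\nu$ and all constants other than $\lambda$ are held fixed, then $R=O(\lambda^{-1})$ as $\lambda\to\infty$. The corresponding bound on $\|e_t\|$ from (4) has a floor of order $\lambda^{-1/2}$.

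## 4 An explicit example

A stationary solution shows how little is lost in (6). Take $d=1$, so that $C_P=1/(4\pi^2)$, and fix $A=\kappa\ge0$, $\lambda>0$ and $h>0$. Let $K_h$ be the periodization of $(h\sqrt\pi)^{-1}\exp(-x^2/h^2)$. Convolution with $\widetilde K_h$ multiplies $\cos2\pi x$ by $m:=\exp(-2\pi^2h^2)$. For $0<\varepsilon<1$, set

$$
\mu=1,\qquad b_{\rm true}=0,\qquad \nu=1+\varepsilon\cos2\pi x,\qquad b_{\rm model}=\Big(\frac\kappa\nu+\lambda m\Big)\partial_x\nu,
$$

where $b_{\rm model}$ is a fixed function of $x$, independent of the measure argument. The fluxes in (1) and (2) vanish, so both densities are stationary. Assumption 1 holds with

$$
\underline\nu=1-\varepsilon,\quad \bar\rho=1+\varepsilon,\quad \delta=1-m,\quad L_\mu=0,\quad 
B_{\rm model}=\Delta=2\pi\varepsilon(\kappa+\lambda m)\big(1+O(\varepsilon)\big).
$$

As $\varepsilon\to0$, we have $g\to\kappa+\lambda m>0$ and $R/\varepsilon\to1$, while $\|e_t\|=\varepsilon/\sqrt2$ at all times. Hence the floor in Proposition 3.3 cannot be replaced by $\theta R$ for any constant $\theta<1/\sqrt2$.

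## 5 Conclusion

Treating the feedback as diffusion reduces the decay theorem of [4] to the single inequality (6) and a comparison of constants. When the net diffusivity is positive, the same inequality covers degenerate diffusion and gives a floor that is optimal up to a factor of $\sqrt2$.

Like the original theorem, these results are conditional. The density bounds (C2) and the observability condition (C3) are assumptions on the solutions, and we have not derived them from the data. We have also considered only exact observations and the mean-field equation, not its finite-particle approximation.

## Appendix A. Proof of Proposition 3.3

At any time $t>0$ with $\|e\|>R$, the norm $\|e\|$ is differentiable and $X\ge\|e\|/\sqrt{C_P}>\bar\rho\Delta/g$. Thus (6) gives

$$
\|e\|\,\frac{d}{dt}\|e\|=V'\le-gX\Big(X-\frac{\bar\rho\Delta}{g}\Big)\le-\frac g{C_P}\,\|e\|\,\big(\|e\|-R\big).
$$

The continuous function $t\mapsto\exp(gt/C_P)\,(\|e_t\|-R)$ is therefore nonincreasing on every interval where it is positive. So it never exceeds $\max\{\|e_0\|-R,0\}$, which is the claimed bound. ∎
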